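# Optimal logarithmic rates for online route planning with on-time arrival reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driver repeatedly picks a route and a departure time in a network with $n+1$ nodes, $m$ edges and unknown travel time distributions. She pays the square of her deviation from a target arrival time, and her route should have mean at most $\theta$ times the shortest. Suppose that every other route exceeds this limit by at least $\Delta$. Jiang, Samaranayake and Zhao obtained regret and violation bounds whose coefficients of $\ln T$ have order at least $mn^3\theta^2/\Delta^2$ and $mn^2\theta^2/\Delta^2$, respectively. We give a polynomial-time algorithm whose asymptotic coefficients are $O(mn\min\{\theta,n\}/\Delta^2)$ and $O(m/(\Delta(\Delta+\ln\theta)))$, and we prove that both are worst-case optimal up to absolute constants. When $\Delta$ is unknown, logarithmically many violations remain attainable, but logarithmic regret does not.

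*Keywords:* On-time arrival; Route planning; Combinatorial semi-bandits; Unknown constraints; Lower bounds

## 1. Introduction

A dispatcher who promises a pickup time needs a route that is predictable and not much slower than the fastest one. If travel times must be learned from the trips themselves, some trips will be unreliable and some will be too slow. We determine the unavoidable rate of each loss in the model of Jiang, Samaranayake and Zhao [11].

**Problem formulation:** A directed graph $G$, possibly with cycles, has nodes $v_1,\dots,v_{n+1}$ and a set $E$ of $m$ edges. We may assume that all nodes are reachable from $v_1$, so $n\le m$. The travel times $X_e\in[0,1]$ are independent across edges, with unknown means $\mu_e$ and variances $\sigma_e^2$. Let $\mathcal R$ be the set of simple paths from $v_1$ to $v_{n+1}$. For $x\in\mathbb R^E$, write $x(e)$ for a coordinate and $x(\mathcal P)=\sum_{e\in\mathcal P}x(e)$.

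Put $L=\min_{\mathcal P\in\mathcal R}\mu(\mathcal P)$. Given $\theta\ge1$, a path is *feasible* if $\mu(\mathcal P)\le\theta L$. A driver who takes $\mathcal P$ and leaves $D$ time units before the target pays $(\sum_{e\in\mathcal P}X_e-D)^2$.

**The known-model case:** With known distributions, the best choice is $D=\mu(\mathcal P)$. What remains is the restricted shortest path problem
$$
\mathrm{opt}=\min\{\sigma^2(\mathcal P):\ \mathcal P\in\mathcal R,\ \mu(\mathcal P)\le\theta L\}.
$$
For arbitrary nonnegative costs and lengths, the scheme of Lorenz and Raz [19] returns a path that meets the length budget and has cost within a factor $1+\epsilon$ of the minimum. Its running time is polynomial in $m$, $n$ and $1/\epsilon$.

**The online learning problem:** In round $t$ the learner chooses $\mathcal P_t\in\mathcal R$ and $D_t>0$, and then observes the travel time of each edge of $\mathcal P_t$. The successive observations $X_{e,1},X_{e,2},\dots$ of edge $e$ are independent copies of $X_e$. Let $N_{e,t}$ be the number of them collected before round $t$. For a given $\epsilon\in(0,1]$, the two criteria of [11] are
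$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\sum_{e\in\mathcal P_t}X_{e,N_{e,t}+1}-D_t\Big)^2-(1+\epsilon)\,\mathrm{opt}\,T,
\qquad
V(T)=\sum_{t=1}^T\mathbb 1\{\mu(\mathcal P_t)>\theta L\}.
$$
Upper bounds for $\epsilon=1$ also hold for larger $\epsilon$.

Let $\Delta_\theta$ be the least positive value of $\mu(\mathcal P)-\theta L$. Let $\Delta_\epsilon$ be the least positive value of $\sigma^2(\mathcal P)-(1+\epsilon)\mathrm{opt}$ over feasible paths. An empty minimum is $+\infty$. Except in Section 3.5, the learner is given a number $0<\Delta\le\min\{1,\Delta_\theta\}$. With this information, Theorems 3.13 and 3.7 of [11] give
$$
\mathrm{Reg}(T)=O\Big(\Big(\frac{mn^3\theta^2}{\Delta^2}+\frac{mn^3}{\Delta_\epsilon^2}\Big)\ln T\Big),
\qquad
\mathbb E[V(T)]=O\Big(\frac{mn^2\theta^2}{\Delta^2}\ln T\Big).
\tag{1}
$$

**Contributions:** Let $\bar\theta=\min\{\theta,n\}$. Throughout, $C$ denotes an absolute constant whose value may change between occurrences. We give an algorithm that runs in polynomial time per round, does not know $T$, and satisfies
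$$
\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\le C\,\frac{mn\bar\theta}{\Delta^2},
\qquad
\limsup_{T\to\infty}\frac{\mathbb E[V(T)]}{\ln T}\le C\,\frac{m}{\Delta(\Delta+\ln\theta)}.
\tag{2}
$$
Theorems 3.8 and 3.11 give the corresponding bounds for every finite $T$.

Relative to (1), both coefficients fall by a factor of at least $n^2\theta^2$, and $\Delta_\epsilon$ disappears. For fixed $\theta>1$, the violation coefficient also improves from quadratic to linear in $1/\Delta$. Theorem 4.2 shows that neither coefficient in (2) can be improved by more than an absolute constant, for any $\theta\ge1$.

When no $\Delta$ is supplied, [11] bounds both criteria by $O(f(T)\ln T)$, where $f$ is any function increasing to infinity. We remove $f$ from the violation bound (Theorem 3.12) and prove that it cannot be removed from the regret bound (Corollary 4.3).

Two observations lead to these results.

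(i) A learner who follows shortest paths under suitable nondecreasing lower estimates learns $L$ at a rate whose leading term does not depend on the number of edges in a path. This rests on a deterministic inequality, Lemma 3.3.

(ii) The objective being minimized is also the variance of the noise in the feasibility test. A test at a fixed confidence level therefore rejects the optimal path with probability at most a small multiple of $\mathrm{opt}$ (Lemma 3.9). The factor $1+\epsilon$ pays for this error. Section 5.1 shows that the regret improvement survives without this use of the factor $1+\epsilon$.

## 2. Related work

Learning shortest paths from edge observations is a combinatorial semi-bandit problem. Chen et al. [2] analyzed optimism with an approximation oracle. For linear costs with minimum gap $\Delta$, Kveton et al. [15] proved regret $O(mn\ln T/\Delta)$. For independent edges, Combes et al. [3] and Degenne and Perchet [6] reduced the leading term to $O(m\ln^2 n\,\ln T/\Delta)$. Cuvelier et al. attained this rate in polynomial time on acyclic graphs [4], and they also gave efficient asymptotically optimal strategies [5]. Lykouris et al. [20] studied regret against a $(1+\epsilon)$ multiple of the best loss, including for semi-bandits. In all of these works the feasible set is known.

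Hou et al. [9] considered semi-bandits in which the unknown variance of an action must respect a given limit. A constraint relative to an unknown optimum appears in bandits with cost subsidy, introduced by Sinha et al. [21]. Juneja et al. [12,13] proved logarithmic upper and lower bounds for that model, with unstructured arms and known costs. Our lower bounds use the change of measure of Lai and Robbins [16] in the way that [12] does: an unattractive action is improved until the optimal action becomes infeasible.

The closest work is [11]. We take from it the division into rounds that learn $L$ and rounds that call the restricted shortest path scheme, as well as the treatment of departure times. There are three main differences. (i) Exploration in [11] samples every edge to a common count, whereas ours follows optimistic shortest paths. (ii) Our variance estimates have multiplicative error, which removes $\Delta_\epsilon$. (iii) We use different confidence levels for the threshold and for the paths tested against it.

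More recently, Hu, Samaranayake and Jiang [10] studied reliable routing with a mean plus standard deviation objective. Their problem has neither a travel time constraint nor a departure time. We know of no earlier improvement of (1).

## 3. The algorithm and its analysis

### 3.1. Algorithm

Time is divided into epochs by repeated squaring, a standard device (see, e.g., [1]). Put $t_0=0$, $t_1=\lceil\theta\exp(n)\rceil$ and $t_{k+1}=t_k^2$ for $k\ge1$. Epoch $k$ consists of the rounds $t_{k-1}<t\le t_k$. Samples are kept from one epoch to the next. The parameters, whose constants we have not optimized, are
$$
\delta=\frac{\Delta}{12\theta},\qquad \zeta=\frac{\Delta}{12n},\qquad \kappa=4\ln\frac1{\epsilon\zeta},
$$
$$
\ell_k=4\ln t_k,\qquad B_k=\frac{72m\bar\theta\ell_k}{\Delta},\qquad \tau_k=\Big\lceil\frac{13B_k}{\delta}\Big\rceil .
$$
Within epoch $k$ we write $\ell=\ell_k$ and define
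$$
\phi(S)=S\exp\big(-\ell/S-\sqrt{2\ell/S}\big)\quad(S>0),\qquad \phi(0)=0 .
$$
This function gives a closed-form Chernoff lower confidence bound, in the spirit of KL-UCB [8].

Let $S_{e,N}=\sum_{j\le N}X_{e,j}$ and $Y_{e,j}=(X_{e,2j-1}-X_{e,2j})^2/2$. For each $e$, the variables $Y_{e,j}$ are i.i.d. in $[0,1]$ with mean $\sigma_e^2$. With $x_+=\max\{x,0\}$, the estimates after $N$ samples are
$$
\underline\mu_{e,N}=\frac{\phi(S_{e,N})}{N},\qquad
g_{e,N}=\max\Big\{\underline\mu_{e,N},\ \frac{S_{e,N}-\ell/\delta}{N}\Big\},
$$
$$
\widetilde\mu_{e,N}=\Big(\frac{S_{e,N}}N-\sqrt{\frac\kappa N}\Big)_+,\qquad
\underline\sigma^2_{e,N}=\frac{\phi\big(\sum_{j\le\lfloor N/2\rfloor}Y_{e,j}\big)}{\lfloor N/2\rfloor},\qquad
\widehat\mu_{e,N}=\frac{S_{e,N}+1/2}{N+1}.
$$
An estimate with a zero denominator is set to $0$. A single subscript $t$ denotes the vector of current estimates. For example, $g_t(e)=g_{e,N_{e,t}}$.

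> **Algorithm 1.** In round $t$ of epoch $k$:
>
> 1. Let $w_t$ be the coordinatewise maximum of $g_s$ over $t_{k-1}<s\le t$. Compute $\nu_t=\min_{\mathcal P\in\mathcal R}w_t(\mathcal P)$ and $U_t=\theta\nu_t+\Delta/2$.
> 2. Call the round *scheduled* if $t\le t_{k-1}+\tau_k$ and $\theta\nu_t<n$.
> 3. (*Type 1*) If the round is scheduled, or if no path has $\widetilde\mu_t(\mathcal P)\le U_t$, let $\mathcal P_t$ be a shortest path under $w_t$.
> 4. (*Type 2*) Otherwise, use [19] to let $\mathcal P_t$ be a $(1+\epsilon/5)$-approximate solution of
> $$\min\{\underline\sigma^2_t(\mathcal P):\ \mathcal P\in\mathcal R,\ \widetilde\mu_t(\mathcal P)\le U_t\}.$$
> 5. Take $\mathcal P_t$ with $D_t=\widehat\mu_t(\mathcal P_t)$.

All weights are nonnegative. A round therefore needs two runs of Dijkstra's algorithm and at most one run of the approximation scheme.

**Remark 3.1.** The algorithm of [11] requires a simple path through each prescribed edge. In general directed graphs, deciding whether such a path exists is NP-complete, by the hardness of the two disjoint paths problem [7]. The flow in [11, Remark 3.1] may carry the prescribed edge on a separate cycle. Algorithm 1 needs neither this subroutine nor Assumption 1 of [11].

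### 3.2. Notation and tools for the analysis

Fix a shortest path $\mathcal P_{\min}$ and a feasible path $\mathcal P^*$ with $\sigma^2(\mathcal P^*)=\mathrm{opt}$. Every path satisfies $\mu(\mathcal P)\le n$ and $\sigma^2(\mathcal P)\le\min\{\mu(\mathcal P),n/4\}$. Put
$$
\Lambda=n+\ln(\theta T).
$$
We have $\ell_k\ge4(n+\ln\theta)$ and $\ell_{k+1}=2\ell_k$. If round $T$ lies in epoch $K$, then $\ell_K\le\max\{\ell_1,8\ln T\}\le8\Lambda$. Hence
$$
K\le\sum_{k\le K}\ell_k\le16\Lambda .
\tag{3}
$$

Each traversal of an edge increases its count. So for any nonnegative array $(h_{e,N})$, possibly random,
$$
\sum_{t\le T}\sum_{e\in\mathcal P_t}h_{e,N_{e,t}}\le\sum_{e\in E}\sum_{N=0}^{T-1}h_{e,N}.
\tag{4}
$$

We use two classical facts. Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $a>0$ with probability at most $1/a$. Next, let $S_N$ be the partial sums of bounded i.i.d. variables with mean $\mu$ and variance $\sigma^2$, and let $x>0$. Spitzer's identity [22] and Kingman's bound [14] give
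$$
\sum_{N\ge1}\mathbb E\Big(\mu-\frac{S_N}N-x\Big)_+
=\mathbb E\sup_{N\ge0}\big(N(\mu-x)-S_N\big)\le\frac{\sigma^2}{2x}.
\tag{5}
$$

The first lemma bounds the total multiplicative error of the estimates built from $\phi$.

**Lemma 3.2.** *Let $\ell\ge1$, and let $S_N$ be the partial sums of i.i.d. variables in $[0,1]$ with mean $\mu$. Put $\Phi_N=\phi(S_N)/N$ and $\Phi_0=0$. Then:*

*(a) $\mathbb P(\Phi_N>\mu)\le\exp(-\ell)$ for every $N$.*

*(b) $\sum_{N\ge0}\mathbb E(\mu-\rho\Phi_N)_+\le33\ell/\ln\rho$ whenever $1<\rho\le\exp(\ell)$.*

**Proof.** Both claims are trivial for $\mu=0$, so assume $\mu>0$.

(a) Let $N\ge1$. The function $\phi$ increases continuously from $0$ to $\infty$. Let $x$ solve $\phi(x)=N\mu$, and put $y=\ell/x$ and $u=y+\sqrt{2y}$. Then $N\mu=x\exp(-u)$. Chernoff's bound gives
$$
\mathbb P(\Phi_N>\mu)=\mathbb P(S_N>x)\le\exp\big(N\mu(\exp(u)-1)-ux\big)=\exp\big(-x(\exp(-u)-1+u)\big).
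$$
Since $\exp(-u)\ge(2-u)/(2+u)$ and $u^2\ge uy+2y$, we have $\exp(-u)-1+u\ge u^2/(2+u)\ge y$. This proves (a).

(b) Put $r=\ln\rho$, $r'=\min\{r,1\}$, $x_N=N\mu/\ell$ and $\xi_N=(1-S_N/(N\mu))_+$. We claim that for $N\ge1$,
$$
\Big(1-\frac{\rho\Phi_N}\mu\Big)_+\le\mathbb 1\Big\{x_N<\frac8r\Big\}+\Big(\frac2{\sqrt{x_N}}-\frac r4\Big)_++4\Big(\xi_N-\frac{r'}4\Big)_+ .
\tag{6}
$$
If $x_N<8/r$ or $\xi_N>1/2$, the right side is at least $1$. Otherwise $S_N\ge N\mu/2$ and $1-\xi_N\ge\exp(-2\xi_N)$, so
$$
\frac{\rho\Phi_N}\mu\ge\exp\Big(r-2\xi_N-\frac2{x_N}-\frac2{\sqrt{x_N}}\Big)\ge1-\Big(2\xi_N-\frac r2\Big)-\Big(\frac2{\sqrt{x_N}}-\frac r4\Big).
$$
This proves (6).

Multiply (6) by $\mu$, take expectations and sum over $N\ge1$. The first term contributes at most $8\ell/r$. The second contributes at most
$$
\ell\int_0^{64/r^2}\Big(\frac2{\sqrt x}-\frac r4\Big)dx=\frac{16\ell}r .
$$
The variance of each summand of $S_N$ is at most $\mu$. By (5), the third term therefore contributes at most $8/r'\le8\ell/r$. Finally, $N=0$ contributes $\mu\le\ell/r$. □

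The next lemma is deterministic. Its bounds do not involve the number of edges in a path.

**Lemma 3.3.** *Let $I$ be an interval of rounds and let $c\in\mathbb R^E$. Suppose that each $w_t(e)$ is nondecreasing in $t\in I$, and that*
$$
c(e)-w_t(e)\le\frac{\lambda_e}{N_{e,t}+1}\qquad(e\in E,\ t\in I),
$$
*where $\lambda_e>0$ and $\sum_e\lambda_e\le B$. Put $\nu_t=\min_{\mathcal P}w_t(\mathcal P)$ and $J=\{t\in I:w_t(\mathcal P_t)=\nu_t\}$. Then:*

*(a) For every $s\in I$, $\ \sum_{t\in J,\,t\ge s}\big(c(\mathcal P_t)-2\nu_t+\nu_s\big)_+\le2B$.*

*(b) For every $\delta>0$, at most $12B/\delta$ rounds $t\in J$ have $\nu_t<\min_{\mathcal P}c(\mathcal P)-\delta$.*

**Proof.** (a) Let $d_t=c-w_t$. For $t\in J$, the inequality $\nu_s\le w_s(\mathcal P_t)$ gives
$$
c(\mathcal P_t)-2\nu_t+\nu_s\le\sum_{e\in\mathcal P_t}\big(2d_t(e)-d_s(e)\big).
$$
Fix $e$. For $t\ge s$, its term is at most $d_s(e)$ by monotonicity. The term can be positive only if $d_s(e)>0$ and $N_{e,t}+1<2\lambda_e/d_s(e)$. At most $2\lambda_e/d_s(e)$ of the rounds that use $e$ satisfy this condition. Thus the positive terms of edge $e$ sum to at most $2\lambda_e$. Summing over $e$ proves (a).

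(b) The sequence $a_t=\min_{\mathcal P}c(\mathcal P)-\nu_t$ is nonincreasing. For $a>0$, consider the rounds $t\in J$ with $3a/4<a_t\le a$, and let $s$ be the first of them, if there is one. Each such round satisfies
$$
c(\mathcal P_t)-2\nu_t+\nu_s\ge2a_t-a_s>a/2 .
$$
By (a), there are at most $4B/a$ such rounds. Summing over $a=(4/3)^j\delta$ for $j\ge1$ gives $12B/\delta$. □

For epoch $k$, define
$$
Z_e=\sup_{N\ge1}\Big(\frac{S_{e,N}-\ell/\delta}N-\mu_e\Big)_+,\qquad
M_e=\sup_{N\ge0}\big((1-\zeta)N\mu_e-S_{e,N}\big).
$$
Let $\mathcal E_k$ be the event that the following three conditions hold.

- (E1) For all $N\le t_k$, we have $\underline\mu_{e,N}\le\mu_e$ for $e\in\mathcal P_{\min}$ and $\underline\sigma^2_{e,N}\le\sigma_e^2$ for $e\in\mathcal P^*$.
- (E2) $\sum_{e\in\mathcal P_{\min}}Z_e\le\delta$.
- (E3) $\sum_{e\in E}M_e\le(m+\ell)/\zeta$.

**Lemma 3.4.** $\mathbb P(\neg\mathcal E_k)\le1/(nt_k)$.

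**Proof.** By Lemma 3.2(a), condition (E1) fails with probability at most $2nt_k\exp(-\ell)$.

For $x>0$, Hoeffding's lemma gives $\mathbb E\exp(8x(X_e-\mu_e-x))\le1$. Ville's inequality then gives $\mathbb P(Z_e>x)\le\exp(-8x\ell/\delta)$, and so $\mathbb E\exp(4\ell Z_e/\delta)\le2$. Each $Z_e$ depends only on the sequence $(X_{e,j})_j$, so these variables are independent. Hence (E2) fails with probability at most $2^n\exp(-4\ell)\le\exp(-\ell)$.

Next, $\exp(-z)\le1-z+z^2/2$ for $z\ge0$, and $\mathbb EX_e^2\le\mu_e$. Together these give $\mathbb E\exp(2\zeta((1-\zeta)\mu_e-X_e))\le1$. By Ville's inequality, $\mathbb P(M_e>x)\le\exp(-2\zeta x)$, and so $\mathbb E\exp(\zeta M_e)\le2$. By independence, (E3) fails with probability at most $2^m\exp(-m-\ell)\le\exp(-\ell)$.

The total is at most $(2nt_k+2)t_k^{-4}\le4nt_k^{-3}$. The claim follows because $t_k\ge\exp(n)\ge2n$. □

On $\mathcal E_k$, the estimate $\nu_t$ of $L$ is accurate enough to set the threshold.

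**Lemma 3.5.** *On $\mathcal E_k$, the following hold in epoch $k$.*

*(a) $\nu_t\le L+\delta$ in every round.*

*(b) The hypotheses of Lemma 3.3 hold with $c=(1-2\zeta)\mu$ and $B=B_k$.*

*(c) $\theta\nu_t\ge\min\{\theta L,n\}-\Delta/4$ in every unscheduled round.*

**Proof.** (a) By (E1), $w_t(e)\le\mu_e+Z_e$ for $e\in\mathcal P_{\min}$. Now sum over this path and use (E2).

(b) Monotonicity holds by construction. Since $\sqrt{2\ell S}\le\zeta S+\ell/(2\zeta)$ and $\zeta\le1/2$,
$$
\phi(S)\ge S-\ell-\sqrt{2\ell S}\ge(1-\zeta)S-\ell/\zeta .
$$
Put $\lambda=\min\{\ell/\delta,\ell/\zeta\}=12\bar\theta\ell/\Delta$. For $N\ge1$, we obtain
$$
Ng_{e,N}\ge(1-\zeta)S_{e,N}-\lambda\ge(1-2\zeta)N\mu_e-M_e-\lambda .
$$
We may therefore take $\lambda_e=2(\lambda+M_e)$. This choice also covers $N=0$, because $\lambda_e\ge1$. By (E3) and $n\le\min\{m,\ell\}$,
$$
\sum_e\lambda_e\le\frac{24m\bar\theta\ell+24n(m+\ell)}\Delta\le B_k .
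$$

(c) We may assume $\theta\nu_t<n$. Since $t$ is unscheduled, $t>t_{k-1}+\tau_k$. By monotonicity of $\nu$, the first $\tau_k$ rounds of the epoch were all scheduled. As $\tau_k>12B_k/\delta$, Lemma 3.3(b) shows that one of these rounds $s$ has $\nu_s\ge(1-2\zeta)L-\delta$. Therefore
$$
\theta\nu_t\ge(1-2\zeta)\min\{\theta L,n\}-\theta\delta\ge\min\{\theta L,n\}-\frac\Delta6-\frac\Delta{12}.\qquad\square
$$

### 3.3. The expected number of violations

If $\Delta_\theta=\infty$, there are no violations. In this subsection we therefore assume $\Delta_\theta<\infty$, which implies $\theta L+\Delta_\theta\le n$. We treat the two types of rounds separately.

**Lemma 3.6.** *Let $V_k'$ be the number of type-1 violations in epoch $k$. Then*
$$
\mathbb E\big[V_k'\,\mathbb 1\{\mathcal E_k\}\big]\le\min\Big\{2\tau_k,\ \frac{50\,m\ell_k}{\Delta_\theta\,(\ln\theta+\Delta_\theta/(5n))}\Big\}.
$$

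**Proof.** Work on $\mathcal E_k$. At most $\tau_k$ rounds are scheduled. Let $s$ be the first unscheduled round of the epoch, if there is one. Lemma 3.5 gives $\nu_s\ge L-\Delta/4$ and $\nu_t\le L+\Delta/12$. With $c=(1-2\zeta)\mu$, an infeasible path has $c(\mathcal P)\ge L+\Delta-\Delta/6$. So every type-1 violation at a time $t\ge s$ satisfies
$$
c(\mathcal P_t)-2\nu_t+\nu_s\ge5\Delta/12 .
$$
By Lemma 3.3(a), there are at most $24B_k/(5\Delta)\le\tau_k$ of these. This proves the first bound.

For the second bound, put $\rho=\theta(1+\Delta_\theta/(4n))$. Then $\ln\theta+\Delta_\theta/(5n)\le\ln\rho\le\ell$. In every type-1 round,
$$
\theta\underline\mu_t(\mathcal P_t)\le\theta\nu_t\le\theta L+\Delta_\theta/12\le n .
$$
It follows that $\rho\underline\mu_t(\mathcal P_t)\le\theta L+\Delta_\theta/3$. A violation thus forces
$$
\sum_{e\in\mathcal P_t}\big(\mu_e-\rho\underline\mu_t(e)\big)_+\ge2\Delta_\theta/3 .
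$$
By (4) and Lemma 3.2(b), the left side summed over the epoch has expectation at most $33m\ell/\ln\rho$. □

**Lemma 3.7.** *Let $V_k''$ be the number of type-2 violations in epoch $k$. Then*
$$
\sum_{k\ge1}\mathbb E\big[V_k''\,\mathbb 1\{\mathcal E_k\}\big]\le\frac{96\,mn\kappa}{\Delta_\theta^2}.
$$

**Proof.** On $\mathcal E_k$, a type-2 round has $\widetilde\mu_t(\mathcal P_t)\le U_t\le\theta L+7\Delta_\theta/12$ by Lemma 3.5(a). Put $x=\Delta_\theta/(12n)\le1/12$. A violation in such a round forces
$$
\sum_{e\in\mathcal P_t}\big(\mu_e-\widetilde\mu_t(e)-2x\big)_+\ge\Delta_\theta/4 .
$$
For each edge, an integral comparison and (5) give
$$
\begin{aligned}
\sum_{N\ge0}\mathbb E(\mu_e-\widetilde\mu_{e,N}-2x)_+
&\le1+\sum_{N\ge1}\Big(\sqrt{\frac\kappa N}-x\Big)_++\sum_{N\ge1}\mathbb E\Big(\mu_e-\frac{S_{e,N}}N-x\Big)_+\\
&\le1+\frac\kappa x+\frac1{8x}\le\frac{2\kappa}x .
\end{aligned}
$$
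The last step uses only $\kappa\ge1$. The array $(\widetilde\mu_{e,N})$ does not depend on the epoch, so (4) can be applied once to all rounds. □

**Theorem 3.8.** *For every $T\ge1$, Algorithm 1 satisfies*
$$
\mathbb E[V(T)]\le C\,\frac{m\,(n+\ln(\theta T))}{\Delta(\Delta+\ln\theta)}+C\,\frac{mn}{\Delta^2}\ln\frac{2n}{\epsilon\Delta}.
$$

**Proof.** By Lemma 3.4, the failure of $\mathcal E_k$ contributes at most one expected violation in epoch $k$.

If $\ln\theta\le\Delta$, then $\theta<3$ and $2\tau_k\le Cm\ell_k/\Delta^2$. If $\ln\theta>\Delta$, the second bound of Lemma 3.6 is at most $50m\ell_k/(\Delta\ln\theta)$. In both cases, that lemma gives $Cm\ell_k/(\Delta(\Delta+\ln\theta))$. Sum over epochs using (3), and add the bound of Lemma 3.7. □

### 3.4. The regret

The confidence level $\kappa$ does not grow with time, so the test $\widetilde\mu_t(\mathcal P)\le U_t$ may exclude $\mathcal P^*$ forever. We first bound the probability of this. Let $\mathcal F$ be the event that $\widetilde\mu_{e,N}\le\mu_e+\zeta$ for all $e\in\mathcal P^*$ and all $N$.

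**Lemma 3.9.** $\mathbb P(\neg\mathcal F)\le\epsilon\,\mathrm{opt}/n$.

**Proof.** Fix $e$ and $N\ge1$. Put
$$
W=S_{e,N}-N\mu_e,\qquad y=\sqrt{\kappa/N}+\zeta,\qquad z=Ny^2\ge\kappa+N\zeta^2 .
$$
The inequality defining $\mathcal F$ fails at $(e,N)$ only if $W>Ny$. This is impossible for $y\ge1$, so let $y<1$. Since $\exp(u)\le1+u+u^2$ for $u\le1$, we have $\mathbb E\exp(yW)\le\exp(z\sigma_e^2)$.

Let $\psi(u)=\exp(u)-1-u$. Using $\mathbb EW=0$, convexity and $\sigma_e^2\le1/4$, we get
$$
\mathbb E\psi(yW)\le\exp(z\sigma_e^2)-1\le4\sigma_e^2\exp(z/4).
$$
The function $\psi$ is nonnegative, and it is increasing on $[0,\infty)$. Also $\psi(z)\ge\exp(z)/2$, because $z\ge\kappa>2$. Markov's inequality gives
$$
\mathbb P(W>Ny)\le8\sigma_e^2\exp(-3z/4)\le8\sigma_e^2(\epsilon\zeta)^3\exp(-3N\zeta^2/4).
$$
Summing over $N\ge1$ and $e\in\mathcal P^*$ gives at most $\frac{32}3\epsilon^3\zeta\,\mathrm{opt}\le\epsilon\,\mathrm{opt}/n$. □

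Next we bound the loss caused by the departure times. The argument is that of [11, Lemma 3.12], adapted to our estimator.

**Lemma 3.10.** *We have*
$$
\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Big[\sigma^2(\mathcal P_t)-(1+\epsilon)\mathrm{opt}+(\mu(\mathcal P_t)-D_t)^2\Big]
\tag{7}
$$
*for every policy. Algorithm 1 satisfies $\mathbb E\sum_{t\le T}(\mu(\mathcal P_t)-D_t)^2\le mn(1+\ln T)/4$.*

**Proof.** Given the past and the decisions of round $t$, the travel time has mean $\mu(\mathcal P_t)$ and variance $\sigma^2(\mathcal P_t)$. This gives (7).

By the Cauchy–Schwarz inequality, $(\mu(\mathcal P_t)-D_t)^2\le n\sum_{e\in\mathcal P_t}(\mu_e-\widehat\mu_t(e))^2$. For fixed $N$,
$$
\mathbb E(\mu_e-\widehat\mu_{e,N})^2=\frac{N\sigma_e^2+(1/2-\mu_e)^2}{(N+1)^2}\le\frac1{4(N+1)}.
$$
Now apply (4). □

**Theorem 3.11.** *For every $T\ge1$, Algorithm 1 satisfies*
$$
\mathrm{Reg}(T)\le C\Big(\frac{mn\bar\theta}{\Delta^2}+\frac m\epsilon\,\mathbb 1\{\mathrm{opt}>0\}\Big)\big(n+\ln(\theta T)\big)-\frac\epsilon4\,\mathrm{opt}\,T .
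$$

**Proof.** By Lemma 3.10, it remains to bound $\mathbb E\sum_{t\le T}\sigma^2(\mathcal P_t)$. Every round of epoch $k$ falls under at least one of four cases.

*Case 1: the round is scheduled.* Then $\underline\mu_t(\mathcal P_t)\le\nu_t<n/\theta$, so
$$
\sigma^2(\mathcal P_t)\le\mu(\mathcal P_t)\le\frac{2n}\theta+\sum_{e\in\mathcal P_t}\big(\mu_e-2\underline\mu_t(e)\big)_+ .
$$
By (4) and Lemma 3.2(b), these rounds contribute at most $2n\tau_k/\theta+48m\ell_k\le Cmn\bar\theta\ell_k/\Delta^2$.

*Case 2: $\mathcal E_k$ fails.* By Lemma 3.4, this contributes at most $1$ in epoch $k$.

*Case 3: $\mathcal F$ fails.* By Lemma 3.9, this contributes at most $(nT/4)\,\mathbb P(\neg\mathcal F)\le\epsilon\,\mathrm{opt}\,T/4$ over all $T$ rounds.

*Case 4: the round is unscheduled, and $\mathcal E_k$ and $\mathcal F$ both hold.* Since $\mu(\mathcal P^*)\le\min\{\theta L,n\}$, Lemma 3.5(c) gives
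$$
\widetilde\mu_t(\mathcal P^*)\le\mu(\mathcal P^*)+\Delta/12\le\theta\nu_t+\Delta/3\le U_t .
$$
So the round is of type 2, and (E1) yields
$$
\underline\sigma_t^2(\mathcal P_t)\le(1+\epsilon/5)\,\underline\sigma_t^2(\mathcal P^*)\le(1+\epsilon/5)\,\mathrm{opt}.
$$
For $1<\rho\le2$, it follows that
$$
\sigma^2(\mathcal P_t)\le\rho\Big(1+\frac\epsilon5\Big)\mathrm{opt}+Q_t,
\qquad
Q_t=\sum_{e\in\mathcal P_t}\big(\sigma_e^2-\rho\underline\sigma_t^2(e)\big)_+ .
\tag{8}
$$
Each value of $\lfloor N/2\rfloor$ arises from two values of $N$. Thus (4) and Lemma 3.2(b) give
$$
\mathbb E\sum_{t_{k-1}<t\le t_k}Q_t\le\frac{66\,m\ell_k}{\ln\rho}.
\tag{9}
$$
Take $\rho=1+\epsilon/5$ if $\mathrm{opt}>0$, and $\rho=2$ if $\mathrm{opt}=0$. In either case the first term in (8) is at most $(1+\epsilon/2)\mathrm{opt}$.

The terms proportional to $\mathrm{opt}$ in Cases 3 and 4 total at most $(1+3\epsilon/4)\mathrm{opt}\,T$. Sum the other terms using (3), and substitute into (7). □

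If $\mathrm{opt}=0$, the term $m/\epsilon$ is absent. If $\mathrm{opt}>0$, the bound tends to $-\infty$. Together with Theorem 3.8, this proves (2).

### 3.5. The case when no gap is given

As in [11,18], we replace the unknown gap by a slowly vanishing sequence. Let $f:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. In epoch $k$, run Algorithm 1 with all parameters computed from
$$
\Delta^{(k)}=\max\{1/k,\ f(t_{k-1})^{-1/2}\}
$$
in place of $\Delta$. The function $f$ does not enter the leading term of the violation bound, because the second bound of Lemma 3.6 involves only the true gap.

**Theorem 3.12.** *On every instance, this algorithm satisfies*
$$
\mathrm{Reg}(T)\le C\big(mn\bar\theta f(T)+m/\epsilon\big)\Lambda-\frac\epsilon4\,\mathrm{opt}\,T,
$$
$$
\limsup_{T\to\infty}\frac{\mathbb E[V(T)]}{\ln T}\le\frac{Cm}{\Delta_\theta(\ln\theta+\Delta_\theta/n)},
$$
*where the last expression is $0$ if $\Delta_\theta=\infty$.*

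**Proof.** Our estimates for an epoch hold whatever paths were taken before it. The event $\mathcal F$ now depends on the epoch, and Lemma 3.9 applies to each version of it. The proof of Theorem 3.11 never uses $\Delta\le\Delta_\theta$. Every epoch that has begun by round $T$ has $(\Delta^{(k)})^{-2}\le f(T)$. The regret bound follows.

For the violations, assume $\Delta_\theta<\infty$. Only finitely many epochs have $\Delta^{(k)}>\Delta_\theta$, and they contribute a constant. In each later epoch, the proof of Lemma 3.7 bounds the type-2 term by $384mn\Delta_\theta^{-2}\ln(12nk/\epsilon)$. There are $O(\ln\ln T)$ epochs, so these terms and the failures of the events $\mathcal E_k$ contribute $o(\ln T)$. The second bound of Lemma 3.6 and (3) complete the proof. □

## 4. Lower bounds

Fix $G$, $\theta$, $\epsilon$ and $\Delta$, all of which the policy may know. Call a possibly randomized policy *$\Delta$-consistent* if
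$$
\max\{\mathrm{Reg}(T),\ \mathbb E[V(T)]\}=o(T^\alpha)
$$
for every $\alpha>0$ and every instance on $G$ with $\Delta_\theta\ge\Delta$. Algorithm 1 has this property.

Let $n=4q$ for an integer $q$, and let $2n\le m\le n^2/16$. The graph $G_{n,m}$ consists of the following parts:

- a path $\mathcal P_0$ of $q$ edges from $v_1$ to $v_{n+1}$;
- a separate *trunk* of $q$ edges from $v_1$ to a node $v'$;
- two sets $A$ and $A'$ of $q$ new nodes each, with an edge from $v'$ to each node of $A$ and an edge from each node of $A'$ to $v_{n+1}$;
- $m-n$ distinct *middle* edges from $A$ to $A'$, including a perfect matching.

This graph is simple and acyclic, with $n+1$ nodes and $m$ edges. Each middle edge $e$ lies on exactly one path $\mathcal P_e\in\mathcal R$. These paths and $\mathcal P_0$ make up $\mathcal R$.

Let $\mathrm{kl}(a,b)$ denote the relative entropy between Bernoulli laws with means $a$ and $b$.

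**Lemma 4.1.** *Consider an instance on $G_{n,m}$ in which $\mathcal P_0$ has deterministic travel time $\theta L$, and every $\mathcal P_e$ has positive variance and mean $L$ or $\theta L+\Delta$. Put $h=\Delta$ if $(\theta-1)L\ge\Delta$, and $h=2\Delta$ otherwise. Suppose that a middle edge $e$ is Bernoulli with mean $a\in(0,1)$, and that*
$$
b=a-\big(\mu(\mathcal P_e)-L+h/\theta\big)>0 .
$$
*Then every $\Delta$-consistent policy satisfies*
$$
\liminf_{T\to\infty}\frac{\mathbb E[N_{e,T+1}]}{\ln T}\ge\frac1{\mathrm{kl}(a,b)}.
$$

**Proof.** The given instance has $\Delta_\theta\ge\Delta$ and $\mathrm{opt}=0$. Form a second instance by changing the mean of $e$ to $b$. Then $\mathcal P_e$ is shortest, with mean $L-h/\theta$, and the feasibility threshold becomes $\theta L-h$.

We check the gap of the second instance. The path $\mathcal P_0$ and all paths of mean $\theta L+\Delta$ exceed the new threshold by at least $\Delta$. A path of mean $L$ exceeds it by $h-(\theta-1)L$. By the choice of $h$, this is either nonpositive or larger than $\Delta$. So the second instance also has gap at least $\Delta$.

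Let $\mathcal A$ be the event that $\mathcal P_0$ is used in at most $T/2$ of the first $T$ rounds. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history in the two instances. In the first instance, each round not spent on $\mathcal P_0$ adds at least a positive constant to (7), and no round adds a negative amount. In the second, each use of $\mathcal P_0$ is a violation. Consistency and Markov's inequality give
$$
\mathbb P(\mathcal A)+\mathbb P'(\neg\mathcal A)=o(T^{\alpha-1})\qquad\text{for every }\alpha>0 .
$$
By the chain rule, the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is $\mathbb E[N_{e,T+1}]\,\mathrm{kl}(a,b)$. The Bretagnolle–Huber inequality [17, Theorem 14.2] therefore gives
$$
\mathbb P(\mathcal A)+\mathbb P'(\neg\mathcal A)\ge\tfrac12\exp\big(-\mathbb E[N_{e,T+1}]\,\mathrm{kl}(a,b)\big).
$$
Take logarithms, let $T\to\infty$, and then let $\alpha\to0$. □

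**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $n$ be a multiple of $4$, let $2n\le m\le n^2/16$, and let $\theta\ge1$ and $0<\Delta\le1/8$. There are two instances on $G_{n,m}$, both with $\Delta_\theta\ge\Delta$, such that every $\Delta$-consistent policy satisfies*
$$
\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge c_0\,\frac{mn\bar\theta}{\Delta^2}\quad\text{on the first,}
$$
$$
\liminf_{T\to\infty}\frac{\mathbb E[V(T)]}{\ln T}\ge c_0\,\frac m{\Delta(\Delta+\ln\theta)}\quad\text{on the second.}
$$
*The first instance does not depend on $\Delta$.*

**Proof.** In both instances, each edge of $\mathcal P_0$ has deterministic travel time $\theta L/q$. All edges not otherwise specified have travel time $0$.

*First instance.* Put $j=\max\{1,\lfloor q/\theta\rfloor\}$ and $p=\frac12\min\{1,q/\theta\}$. Let all middle edges and $j-1$ trunk edges be Bernoulli with mean $p$. Every $\mathcal P_e$ then has mean $L=jp$, and $q/4\le\theta L\le q/2$. Its variance is $L(1-p)\ge q/(8\theta)$.

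Apply Lemma 4.1 with $a=p$ and $b=p-h/\theta$. Since $\theta p\ge1/2$ and $h\le1/4$, we have $p/2\le b\le1/2$. Thus
$$
\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le\frac{16\Delta^2}{\theta^2p}.
$$
There are at least $m/2$ middle edges, so (7) gives
$$
\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge\frac m2\cdot\frac q{8\theta}\cdot\frac{\theta^2p}{16\Delta^2}=\frac{mq\min\{\theta,q\}}{512\,\Delta^2}.
$$

*Second instance.* Put $\gamma=8\Delta+\ln\theta$, $\eta=\min\{1,\gamma\}$ and $p=4\Delta/\eta$. Then $4\Delta\le p\le1/2$. Let one middle edge be Bernoulli with mean $L=p/\theta$. Let the other middle edges be Bernoulli with mean $a=p+\Delta$. Every use of one of the latter is a violation.

Apply Lemma 4.1 to each of these edges, with $b=(p-h)/\theta>0$. We have $a\le5\Delta/\eta\le5/8$, and
$$
u:=\ln\frac ab\le\ln\theta+\frac{3\Delta}{p-2\Delta}\le\ln\theta+\frac32\eta\le\frac52\gamma .
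$$
Since $a-b=a(1-\exp(-u))\le a\min\{1,u\}$, it follows that
$$
a-b\le\frac{5\Delta}\eta\cdot\frac52\eta=\frac{25}2\Delta,
\qquad
\ln\frac{1-b}{1-a}\le\frac{a-b}{1-a}\le\frac53u .
$$
Consequently,
$$
\mathrm{kl}(a,b)\le\mathrm{kl}(a,b)+\mathrm{kl}(b,a)=(a-b)\Big(u+\ln\frac{1-b}{1-a}\Big)\le84\,\Delta\gamma .
$$
Summing over the $m-n-1\ge m/4$ edges proves the second claim. □

**Corollary 4.3.** *Suppose that a policy has regret and expected violations at most $o(T^\alpha)$ for every $\alpha>0$ on every instance on $G_{n,m}$. Then $\mathrm{Reg}(T)/\ln T\to\infty$ on the first instance of Theorem 4.2.*

**Proof.** The policy is $\Delta$-consistent for every $\Delta>0$. Apply Theorem 4.2 and let $\Delta\to0$. □

Thus the unbounded factor $f$ in Theorem 3.12 is necessary. Moreover, the second instance of Theorem 4.2 has $\Delta_\theta=\Delta$. So the violation coefficient in Theorem 3.12 has the optimal order whenever $\Delta_\theta\le\min\{1/8,\ln\theta\}$, even though that algorithm is not told the gap.

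## 5. Discussion

### 5.1. Regret without cancellation

The regret of [11] allows rounds below the benchmark to offset rounds above it, and Case 3 of Theorem 3.11 uses this. Let $\mathrm{Reg}^+(T)$ be the larger quantity obtained from (7) by replacing
$$
r_t=\sigma^2(\mathcal P_t)-(1+\epsilon)\mathrm{opt}
$$
with $(r_t)_+$. A more cautious feasibility test controls this quantity as well, at the price of more violations.

**Proposition 5.1.** *If Algorithm 1 uses $\kappa=\ell_k$ in epoch $k$, then*
$$
\mathrm{Reg}^+(T)\le C\Big(\frac{mn\bar\theta}{\Delta^2}+m\min\Big\{\frac1\epsilon,\frac n{\Delta_\epsilon}\Big\}\Big)\Lambda,
\qquad
\mathbb E[V(T)]\le C\,\frac{mn}{\Delta^2}\,\Lambda .
$$

**Proof.** Lemma 3.6 is unchanged. The proof of Lemma 3.7 gives $96mn\ell_k/\Delta^2$ in epoch $k$. The violation bound now follows as in Theorem 3.8.

In epoch $k$, replace $\mathcal F$ by the event that $\widetilde\mu_{e,N}\le\mu_e$ for all $e\in\mathcal P^*$ and $N\le t_k$. By Hoeffding's inequality, this event fails with probability at most $nt_k\exp(-2\ell_k)\le1/(nt_k)$. Case 3 of Theorem 3.11 then contributes at most $1$ per epoch. Cases 1 and 2 and the departure time bound are unchanged.

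In Case 4, the choice $\rho=1+\epsilon/5$ in (8) gives $(r_t)_+\le Q_t$. By (9) and (3), the contribution is at most $Cm\Lambda/\epsilon$.

Alternatively, put $\beta=\min\{1,\Delta_\epsilon\}$ and $\rho=1+\beta/n$. Since $(1+\epsilon/5)\mathrm{opt}\le n/2$, inequality (8) gives $r_t\le\beta/2+Q_t$. Rounds with $r_t\ge\beta$ therefore have $r_t\le2Q_t$, and they contribute at most $Cmn\Lambda/\beta\le Cmn\Lambda(1+1/\Delta_\epsilon)$. A round with $0<r_t<\beta$ is a violation, by the definition of $\Delta_\epsilon$, and it costs at most $1$. Such rounds contribute at most $\mathbb E[V(T)]$. Taking the better of the two choices of $\rho$ completes the proof. □

For $T\ge2$ we have $\Lambda\le Cn\theta\ln T$, and $2\theta/\Delta_\epsilon\le\theta^2+\Delta_\epsilon^{-2}$. Hence both bounds of Proposition 5.1 are at most a constant times those in (1) at every horizon, however small $\epsilon$ is.

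### 5.2. Scope of the optimality

Theorem 4.2 concerns the coefficient of $\ln T$ in the worst case over instances with given $m$, $n$, $\theta$ and $\Delta$. Its regret instance has $\mathrm{opt}=0$. This is unavoidable, since Theorem 3.11 makes the regret eventually negative on every other instance. We do not claim that Algorithm 1 is optimal on each individual network, or that the terms independent of $T$ in Theorems 3.8 and 3.11 are the smallest possible.
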